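# Periodic Tolls Can Beat the Static Optimum in Stackelberg Congestion Games: Tight Bounds under the Imitative Logit Dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2022) search for the best static second-best toll, using the imitative logit dynamic (ILD) to describe how travelers adapt. We ask how far the long-run average travel time can fall below this static optimum if the leader keeps changing the tolls while travelers follow ILD. Link times are separable, convex, and either constant or strictly increasing. For toll schedules whose time average converges, we determine the worst-case ratio of the two costs exactly, for every family of such link times that contains the constants and is closed under rescaling. Periodic schedules on networks with three origin-destination pairs approach this ratio. It equals one if and only if all link times in the family are affine. For quartic BPR functions, with constant-time links allowed, it lies between 1.19 and 1.2. For polynomials of degree at most $n$ with non-negative coefficients, it is $(1+o(1))\,n/(2\ln n)$, asymptotically half the price of anarchy. This asymptotic formula remains valid when arbitrary schedules are allowed.

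## 1 Introduction

In a Stackelberg congestion game (SCG), a leader makes a decision and travelers respond by settling at a Wardrop equilibrium (WE). A central example is second-best tolling, where the leader may charge only some links and wishes to minimize total travel time (Verhoef, 2002; Lawphongpanich and Hearn, 2004). Li et al. (2022) represent the WE as the limit of the imitative logit dynamic (ILD), a day-to-day model of route choice, and differentiate through it. Their double-loop algorithm, DolMD, waits for equilibrium before revising the tolls. Their single-loop algorithm, SilMD, lets tolls and route choices co-evolve.

Both algorithms aim at the best *static* toll. Yet once ILD is accepted as a model of behavior, nothing obliges the leader to stop revising the tolls. Li et al. close their paper by suggesting that co-evolution might replace the equilibrium point of view. We determine how much the leader can gain from that step.

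### 1.1 Challenges

The price of anarchy (PoA) gives an immediate limit. No day can be cheaper than the system optimum, and the best static toll is no worse than charging nothing. Hence changing tolls gains at most a factor of $4/3$ for affine link times, about $2.151$ for quartic ones, and $(1+o(1))\,n/\ln n$ for degree $n$ (Roughgarden, 2003). We know of no better earlier bound for this comparison.

Two obstacles stand in the way of a sharp answer. First, the convergence theorem for ILD assumes a fixed toll and a small step size. A general bound cannot presume that the flows, or even their time averages, converge. Second, an example must outperform the global optimum of a nonconvex bilevel program, while using the same tollable links.

### 1.2 Motivation

Under ILD, travelers judge a route by its accumulated cost. If a link's travel time is convex, fluctuating flow raises its average time without raising its average flow. A leader who shifts local traffic back and forth between parallel lanes can therefore make all of them unattractive to through travelers, including those who never pass a toll point. If these travelers also cross a busy bottleneck, diverting them saves time for many others.

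The fluctuation itself wastes time, whereas a toll is only a transfer. The question is how large the net benefit can be.

### 1.3 Main contributions

We consider separable link times drawn from a family $\mathcal U$ of convex functions satisfying Assumption 3.1. A toll schedule is called *regular* if its time average converges. Periodic schedules and convergent schedules are regular.

We first define a constant $\Gamma(\mathcal U)$ by an inequality on a single link. No regular schedule has a long-run average cost below the static optimum divided by $\Gamma(\mathcal U)$ (Theorem 4.5). This holds on every network and for every ILD step size.

We then show that the constant is exact (Theorem 5.3). The examples have three origin-destination (OD) pairs, and no static toll improves on charging nothing. A periodic schedule nevertheless approaches the bound, from every positive initial strategy.

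The constant equals one precisely for affine families. Any non-affine family admits a network with two tollable links on which static tolls remove none of the excess delay, while tolls of period two remove almost all of it (Theorem 7.1). For the quartic Bureau of Public Roads (BPR) family, $1.19<\Gamma\le1.2$ (Theorem 7.2).

Finally, we drop regularity. Irregular schedules can beat the static optimum even with affine link times (Proposition 6.1). For polynomials of growing degree, however, they improve the worst-case ratio by at most a factor of $1+o(1)$ (Theorems 6.2 and 7.2). We do not determine their exact ratio at a fixed degree.

### 1.4 Organization

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 bounds the leader's cost from below, and Section 5 builds the matching examples. Section 6 treats unrestricted schedules. Section 7 evaluates the bound for common cost families, and Section 8 concludes. The longer proofs are in the appendices.

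### 1.5 Notation

We write $\mathbb R_+$ for the non-negative reals, $\langle\cdot,\cdot\rangle$ for the inner product, and $s_+=\max\{s,0\}$. A superscript $t$ indexes days.

## 2 Related Work

### 2.1 Static and day-to-day tolling

Algorithms for static second-best tolls include those of Lawphongpanich and Hearn (2004), Harks et al. (2015), and Li et al. (2022). Li et al. (2023) bracket the static optimum between two models with limited look-ahead. In all of these studies, the static optimum is the target.

Adaptive tolls are often designed to steer traffic to an efficient equilibrium (Sandholm, 2002; Maheshwari et al., 2021). Friesz et al. (2004) treat pricing out of equilibrium as an optimal control problem. Rambha and Boyles (2016) use an average-cost Markov decision process to reduce expected travel time in a stochastic route choice model. Their objective is close to ours, but our concern is the worst-case gap to the static optimum over all networks. Jalota et al. (2026) compare static tolls with tolls that vary within a day, which is a different source of gain.

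### 2.2 Leaders facing learning followers

The closest conceptual predecessor is Deng et al. (2019). Building on Braverman et al. (2018), they show that a leader in a finite two-player game can exceed the Stackelberg value against a follower who favors actions with good cumulative payoffs. Guruganesh et al. (2024) study this effect in contract design. ILD is a learning rule of that kind, so the general possibility of beating a static commitment is known. Our contribution is its exact extent in second-best tolling.

### 2.3 Efficiency bounds and time averages

Reducing a network bound to a single-link inequality, and matching it on a simple network, follows Roughgarden (2003) and the primal-dual method of Bilò (2012). Cheng and Jiang (2026) give tight comparisons between exact and approximate equilibria. There the departure from equilibrium is a given tolerance, whereas our leader must create it and pay for it.

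Studying running averages in logarithmic time is classical (Hofbauer et al., 2009). Chotibut et al. (2020) show that with linear costs on parallel links, even chaotic multiplicative-weights trajectories average to the equilibrium. This averaging effect also underlies our affine case. The use of fluctuation and curvature to change long-run growth rates is familiar in ecology (Armstrong and McGehee, 1980).

## 3 Problem Formulation

Consider a directed network with link set $\mathcal A$. Each OD pair $w\in\mathcal W$ has demand $d_w>0$ and may use the set $\mathcal K_w$ of all simple paths between its endpoints.

### 3.1 Lower level: congestion game

A strategy $p$ specifies a probability vector $p_w$ on each $\mathcal K_w$. It induces the link flows
$$x_a=\sum_w d_w\sum_{k\in\mathcal K_w:\,a\in k}p_k .$$
These flows form a polytope $\mathcal X$. Link $a$ has travel time $u_a(x_a)$, where $u_a$ belongs to a family $\mathcal U$.

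**Assumption 3.1.** Each function in $\mathcal U$ maps $\mathbb R_+$ to $\mathbb R_+$ and is continuous, convex, and either constant or strictly increasing. The family contains all non-negative constants. If $u\in\mathcal U$ and $c,s>0$, then $c\,u(\cdot/s)\in\mathcal U$.

This assumption is in force throughout. It holds for the family $\mathcal P_n$ of polynomials of degree at most $n$ with non-negative coefficients. It also holds for the BPR family $\mathcal B_n=\{c_0+c_1x^n:c_0,c_1\ge0\}$.

Tolls are measured in time units and confined to a set $\tilde{\mathcal A}\subseteq\mathcal A$. The feasible tolls are thus $\mathcal Z=\{z\ge0:z_a=0\text{ for }a\notin\tilde{\mathcal A}\}$. The set $\mathcal X^*(z)$ of WE flows consists of those $y\in\mathcal X$ with
$$\langle u(y)+z,\;x-y\rangle\ge0\qquad\text{for all }x\in\mathcal X .$$

If the toll on day $t$ is $z^t$, ILD with step size $r>0$ sets
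$$p_k^{t+1}=\frac{p_k^t\exp(-rc_k^t)}{\sum_{k'\in\mathcal K_w}p_{k'}^t\exp(-rc_{k'}^t)},\qquad c_k^t=\sum_{a\in k}\big(u_a(x_a^t)+z_a^t\big).\tag{1}$$
We always assume that every entry of $p^0$ is positive.

### 3.2 Upper level: static tolls and toll schedules

The leader's daily cost is the total travel time $l(x)=\langle u(x),x\rangle$. The *static optimum* is
$$l^*=\inf\{l(y):z\in\mathcal Z,\ y\in\mathcal X^*(z)\}.$$
Ties between equilibria are resolved in the leader's favor, so no static method can achieve less than $l^*$.

A *schedule* is a sequence $z^0,z^1,\ldots$ in $\mathcal Z$. Its long-run cost is
$$\bar l=\limsup_{T\to\infty}\frac1T\sum_{t<T}l(x^t).$$
Because ILD is deterministic, schedules also cover feedback policies. In particular, a run of SilMD on the full route set is a schedule when its iterates are applied in real time.

For $t\ge1$, define the running averages
$$\bar u^t=\frac1t\sum_{s<t}u(x^s),\qquad \bar z^t=\frac1t\sum_{s<t}z^s .$$
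A schedule is *regular* if $\bar z^t$ has a finite limit. No condition is placed on $\bar u^t$.

## 4 A Lower Bound on the Leader's Cost

We first describe the trade-off on one link (Section 4.1), and then transfer it to a network evolving under ILD (Section 4.2).

### 4.1 A single-link inequality

A *cell* is a triple $(u,\xi,y)$, where $u\in\mathcal U$, $\xi$ is a bounded non-negative random variable, and $y>\mathbb E\xi$ is a number. One may think of $\xi$ as a link's fluctuating flow under a schedule, and of $y$ as its flow under a static toll. Define
$$
\begin{aligned}
A&=y\,u(y),\\
B&=\mathbb E[\xi u(\xi)]+(y-\mathbb E\xi)\,u(y),\\
C&=(y-\mathbb E\xi)\,\big(u(y)-\mathbb Eu(\xi)\big).
\end{aligned}
$$
Here $A$ is the static cost. The quantity $B$ is the dynamic cost when the displaced travelers are charged their former travel time. The quantity $C$ is negative exactly when the link is slower on average, despite carrying less traffic.

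**Definition 4.1.** $\Gamma(\mathcal U)$ is the infimum of all $\gamma\ge1$ for which some $\beta\ge0$ satisfies
$$A\le\gamma B+\beta C\qquad\text{for every cell.}\tag{2}$$
If there is no such $\gamma$, then $\Gamma(\mathcal U)=\infty$.

Inequality (2) holds automatically when $0\le y\le\mathbb E\xi$. Indeed, both $u(x)$ and $xu(x)$ are convex, so Jensen's inequality and monotonicity give $B\ge A\ge0$ and $C\ge0$ in that case.

### 4.2 Long-run analysis

Three lemmas connect (2) to the game. The first says that each day's flow is nearly a best response to the average costs so far.

**Lemma 4.2.** There is a constant $\kappa$ such that, for every schedule, every $t\ge1$, and every $y\in\mathcal X$,
$$\langle\bar u^t+\bar z^t,\;x^t-y\rangle\le\kappa/t .$$

The second supplies a static competitor. It uses the standard interpretation of capacity multipliers as tolls (see Larsson and Patriksson, 1995).

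**Lemma 4.3.** For every $x\in\mathcal X$, there is $y\in\mathcal X$ such that
$$l(y)\ge l^*,\qquad y_a\le x_a\ \text{ for all }a\in\tilde{\mathcal A},\qquad \langle u(y),y-x\rangle\le0 .$$

The third takes the place of convergence. Although $\bar u_a^t$ may keep moving, it is a conditionally unbiased forecast of the link's time when day $t$ receives weight $1/(t+1)$.

**Lemma 4.4.** Fix any schedule, and let $H_T=\sum_{t=1}^T1/(t+1)$. There are bounded random vectors $X\in\mathcal X$ and $V\in\mathbb R_+^{\mathcal A}$, and a sequence $T_i\to\infty$, such that
$$\mathbb E\varphi(X,V)=\lim_{i\to\infty}\frac1{H_{T_i}}\sum_{t=1}^{T_i}\frac{\varphi(x^t,\bar u^t)}{t+1}\tag{3}$$
for every continuous $\varphi$. Moreover,
$$\mathbb E[u_a(X_a)\mid V_a]=V_a\ \text{ for all }a\in\mathcal A,\qquad \mathbb E\,l(X)\le\bar l .$$

The lemmas are proved in Appendix A. Together they give the bound.

**Theorem 4.5.** On every network with link times in $\mathcal U$, for every $r>0$ and every positive $p^0$, every regular schedule satisfies
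$$\bar l\ge l^*/\Gamma(\mathcal U).$$

*Proof.* Let $\gamma\ge1$ and $\beta\ge0$ satisfy (2), and let $\bar z=\lim_t\bar z^t$. Take $(X,V)$ from Lemma 4.4, and apply Lemma 4.3 to $\mathbb EX$ to obtain $y$.

Averaging Lemma 4.2 as in (3) gives $\mathbb E\langle V+\bar z,X-y\rangle\le0$. Since $\langle\bar z,\mathbb EX-y\rangle\ge0$, it follows that
$$\mathbb E\langle V,y-X\rangle\ge0.\tag{4}$$

Now apply (2) to $u_a$, the number $y_a$, and the conditional law of $X_a$ given $V_a$. By the observation after Definition 4.1, this is valid whether or not $y_a$ exceeds the conditional mean. The conditional mean of $u_a(X_a)$ is $V_a$. Taking expectations therefore yields
$$y_au_a(y_a)\le\gamma\,\mathbb E[X_au_a(X_a)]+(\gamma+\beta)\,u_a(y_a)(y_a-\mathbb EX_a)-\beta\,\mathbb E[V_a(y_a-X_a)].$$
Sum over the links. The second sum on the right is non-positive by Lemma 4.3, and the last contribution is non-positive by (4). Hence
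$$l^*\le l(y)\le\gamma\,\mathbb E\,l(X)\le\gamma\,\bar l.$$
Taking the infimum over $\gamma$ completes the proof. ∎

## 5 A Matching Periodic Schedule

### 5.1 Corridor networks

A *corridor network* has three main nodes $v_0,v_1,v_2$. One unit of *through traffic* travels from $v_0$ to $v_2$. It may take a bypass $(v_0,v_2)$ with constant time $b$, or a corridor made of two stages. Stage $i\in\{1,2\}$ consists of:

- $N_i$ *lanes* $(g_{ij},v_i)$, for $j=1,\ldots,N_i$, with a common strictly increasing time function $u_i\in\mathcal U$;
- zero-time connectors $(v_{i-1},g_{ij})$;
- a local origin $o_i$, with zero-time *ramps* $(o_i,g_{ij})$ and demand $h_i$ to $v_i$.

The tollable links are the ramps of the stages with $N_i\ge2$. Thus no through route contains a tollable link.

For each stage, fix positive numbers $\xi_{i1},\ldots,\xi_{iN_i}$ that sum to $h_i$, and put
$$y_i=\frac{h_i+1}{N_i},\qquad\tau_i=\frac1{N_i}\sum_ju_i(\xi_{ij}).$$
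We require
$$u_1(y_1)+u_2(y_2)<b<\tau_1+\tau_2.\tag{5}$$
The left inequality makes an evenly loaded corridor faster than the bypass, even when it carries all the through traffic. The right inequality makes it slower on average when the local loads $\xi_{ij}$ rotate among the lanes.

**Proposition 5.1.** Under (5), charging nothing is an optimal static toll, and
$$l^*=\sum_iN_i\,y_i\,u_i(y_i).$$

*Proof.* Stage $i$ carries at most $h_i+1$ units, so one of its lanes has flow at most $y_i$. Some corridor route is therefore faster than the bypass at every feasible flow. In any WE under any toll, the bypass is unused and stage $i$ carries exactly $N_iy_i$ units. Convexity of $xu_i(x)$ gives $l\ge\sum_iN_iy_iu_i(y_i)$. The even split is a WE without tolls and attains this value. ∎

To make the loads rotate, define the targets $\hat x_{ij}^t=\xi_{i,j+t}$, where the second index is taken modulo $N_i$. On ramp $j$ of stage $i$, charge
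$$z_{ij}^t=M_i-u_i(\hat x_{ij}^t)+\frac1r\ln\frac{\hat x_{ij}^t}{\hat x_{ij}^{t+1}}.\tag{6}$$
Here $M_i$ is the least constant that makes all of these tolls non-negative. The tolls of stage $i$ have period $N_i$, and they vanish if $N_i=1$. They require no observation of the traffic.

**Proposition 5.2.** Suppose that (5) holds. Let $L_i$ be a Lipschitz constant of $u_i$ on $[0,h_i+1]$, and suppose that $rh_iL_i\le2$ for $i=1,2$. Under schedule (6), from every positive $p^0$,
$$\lim_{t\to\infty}l(x^t)=b+\sum_{i,j}\xi_{ij}\,u_i(\xi_{ij}).$$

*Proof.* See Appendix B.1. ∎

### 5.2 Tightness analysis

Each stage realizes one cell. Since (2) has a single multiplier $\beta$, two cells suffice to show that it cannot be satisfied.

**Theorem 5.3.** Suppose that $\mathcal U$ contains a non-affine function. For every $\gamma\in[1,\Gamma(\mathcal U))$ and every $r>0$, there are a corridor network with link times in $\mathcal U$ and a periodic schedule such that, from every positive $p^0$,
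$$\lim_{t\to\infty}l(x^t)<l^*/\gamma .$$

*Proof.* See Appendix B.2. ∎

For affine families, $\Gamma(\mathcal U)=1$ by Theorem 7.1, and a single-link network attains this ratio. In all cases, therefore, $\Gamma(\mathcal U)$ is the supremum of $l^*/\bar l$ over networks and regular schedules. In the examples of Theorem 5.3, the saving occurs on every sufficiently late day.

## 6 Unrestricted Schedules

Regularity cannot simply be removed from Theorem 4.5.

**Proposition 6.1.** There are a network with affine link times and one tollable link, and a schedule taking only two values, such that $\bar l<l^*$ for every $r>0$ and every positive $p^0$.

*Proof.* See Appendix C.1. ∎

That schedule switches the toll on and off over geometrically growing intervals. The next result limits what any schedule can achieve. For $0<\alpha<1$, define
$$\eta_n(\alpha)=\min\Big\{\frac12,\ \min_{0\le s\le1}\big[(1-\alpha)s^{n+1}+(1+\alpha)(1-s)\big]\Big\},$$
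and let $\eta_n=\sup_\alpha\eta_n(\alpha)$.

**Theorem 6.2.** On every network with link times in $\mathcal P_n$, for every $r>0$ and every positive $p^0$, every schedule satisfies $\bar l\ge\eta_n\,l^*$. The tolls may be unbounded. As $n\to\infty$,
$$\eta_n\ge(2-o(1))\,\frac{\ln n}{n}.$$

*Proof.* See Appendix C.2. ∎

## 7 Applications

### 7.1 Affine and non-affine link times

Let $l_{\rm we}$ and $l_{\rm so}$ be the total travel times of the no-toll WE and of the system optimum. Li et al. (2022) score a toll of cost $l$ by its *relative excessive delay*, $(l-l_{\rm so})/(l_{\rm we}-l_{\rm so})$. By this measure, any curvature at all can make static tolls useless and periodic tolls nearly perfect.

**Theorem 7.1.**

(i) If every function in $\mathcal U$ is affine, then $\Gamma(\mathcal U)=1$.

(ii) Otherwise $\Gamma(\mathcal U)>1$. Moreover, for all $\varepsilon,r>0$, there is a corridor network with link times in $\mathcal U$ and two tollable links on which every static toll has relative excessive delay at least $1$, while a schedule of period two has limiting relative excessive delay below $\varepsilon$.

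*Proof.* See Appendix D.1. ∎

### 7.2 Polynomial and BPR link times

For polynomials, the worst fluctuation is an on-off load. Let $\gamma_n$ be the infimum of all $\gamma\ge1$ for which some $\beta\ge0$ satisfies
$$y^{n+1}\le\gamma\big[q+(y-q)y^n\big]+\beta\,(y-q)(y^n-q)\qquad\text{for all }0<q\le1,\ y>q.\tag{7}$$

**Theorem 7.2.** For every $n\ge1$, we have $\Gamma(\mathcal P_n)=\Gamma(\mathcal B_n)=\gamma_n$. Furthermore,
$$1.19<\gamma_4\le1.2,\qquad \gamma_n=(1+o(1))\,\frac{n}{2\ln n}\quad(n\to\infty).$$

*Proof.* Example 7.3 gives $\gamma_4>1.19$. Appendix D.2 proves the remaining claims. ∎

**Example 7.3.** Stage 1 has one lane, with $u_1(x)=(x/10)^4$ and $h_1=10$. Stage 2 has ten lanes, with $u_2(x)=6.25\,(3x)^4$ and $h_2=1/3$. Its rotating loads are $(1/3-9\epsilon,\epsilon,\ldots,\epsilon)$. The bypass time is $b=1.6245$.

Here $y_1=11$ and $y_2=2/15$, so $u_1(y_1)+u_2(y_2)=1.6241$. As $\epsilon\to0$, we have $\tau_1+\tau_2\to1.625$. Thus (5) holds for small $\epsilon$. For small $r$, Propositions 5.1 and 5.2 give
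$$l^*=11\cdot1.4641+\tfrac43\cdot0.16=16.3184\ldots,$$
$$\lim_{\epsilon\to0}\bar l=1.6245+10+\tfrac13\cdot6.25=13.7078\ldots.$$
The ratio exceeds $1.19$, so $\Gamma(\mathcal B_4)>1.19$ by Theorem 4.5.

**Summary.** Table 1 collects the results. With quartic BPR times, a ten-day toll cycle can save about 16% of the static optimum, and no regular schedule can save more than one sixth.

| Link times | Bound implied by the PoA | Regular schedules | All schedules |
|---|---|---|---|
| Affine | $4/3$ | $1$ | $>1$ |
| Degree 4 | $\approx2.151$ | in $(1.19,\,1.2]$ | $>1.19$ |
| Degree $n\to\infty$ | $\sim n/\ln n$ | $\sim n/(2\ln n)$ | $\sim n/(2\ln n)$ |

*Table 1: The supremum of $l^*/\bar l$.*

## 8 Conclusions

When travelers follow ILD, the optimum of the static bilevel program need not be the best the leader can do. Under Assumption 3.1, the largest gain from a regular schedule is exactly $\Gamma(\mathcal U)$, and periodic tolls suffice to approach it. Any co-evolutionary tolling scheme whose average toll converges is subject to this limit, however far ahead it looks.

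Several questions remain. We have not found the exact ratio for unrestricted schedules at a fixed degree. Our tight examples use three OD pairs and rely on tolls being uncapped, so a single OD pair or a toll cap may give a smaller constant. Finally, ILD weights all past days equally, and travelers who discount old experience would require a separate analysis.

## Appendix A Proofs in Section 4

### A.1 Proof of Lemma 4.2

Iterating (1) shows that, within each OD pair, $p_k^t$ is proportional to $p_k^0\exp(-r\sum_{s<t}c_k^s)$. Hence $p_w^t$ minimizes
$$r\sum_{s<t}\langle c_w^s,p_w\rangle+\sum_{k\in\mathcal K_w}p_k\ln\frac{p_k}{p_k^0}$$
over the simplex. The second term lies between $0$ and $D_w=\max_{k\in\mathcal K_w}\ln(1/p_k^0)$. Therefore, for every $p_w$,
$$\sum_{s<t}\langle c_w^s,\;p_w^t-p_w\rangle\le D_w/r .$$
Choose a strategy $p$ that induces $y$. Multiplying by $d_w/t$ and summing over $w$ gives the claim with $\kappa=\sum_wd_wD_w/r$. ∎

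### A.2 Proof of Lemma 4.3

Let $y$ minimize $\sum_a\int_0^{y_a}u_a(s)\,ds$ over the polytope
$$Q=\{y'\in\mathcal X:y_a'\le x_a\text{ for all }a\in\tilde{\mathcal A}\}.$$
By first-order optimality, $y$ solves the linear program $\min_{y'\in Q}\langle u(y),y'\rangle$. Since $x\in Q$, we obtain $\langle u(y),y-x\rangle\le0$.

Linear programming duality provides multipliers $z\in\mathcal Z$ for the constraints $y_a'\le x_a$, such that $y$ minimizes $\langle u(y)+z,y'\rangle$ over all $y'\in\mathcal X$. Thus $y\in\mathcal X^*(z)$, and $l(y)\ge l^*$. ∎

### A.3 Proof of Lemma 4.4

The pairs $(x^t,\bar u^t)$ lie in a compact set. Their weighted empirical distributions therefore have a weakly convergent subsequence. Let $(X,V)$ have the limiting distribution. This gives (3).

We have $\bar u_a^{t+1}-\bar u_a^t=(u_a(x_a^t)-\bar u_a^t)/(t+1)$. For any polynomial $\Psi$, Taylor's formula gives
$$\Psi(\bar u_a^{t+1})-\Psi(\bar u_a^t)=\frac{\Psi'(\bar u_a^t)\,\big(u_a(x_a^t)-\bar u_a^t\big)}{t+1}+O(t^{-2}).$$
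When summed over $t$, the left side telescopes to a bounded quantity, and the error terms are summable. Dividing by $H_{T_i}\to\infty$ yields
$$\mathbb E\big[\Psi'(V_a)\,(u_a(X_a)-V_a)\big]=0 .$$
Polynomials are dense in the continuous functions on a compact interval. Hence $\mathbb E[u_a(X_a)-V_a\mid V_a]=0$.

Finally, let $\bar l^t=t^{-1}\sum_{s<t}l(x^s)$. The same recursion gives
$$\sum_{t=1}^T\frac{l(x^t)}{t+1}=\sum_{t=1}^T\frac{\bar l^t}{t+1}+\bar l^{T+1}-\bar l^1 .$$
Divide by $H_T$ and pass to the limit along $T_i$. This gives $\mathbb E\,l(X)\le\limsup_t\bar l^t=\bar l$. ∎

## Appendix B Proofs in Section 5

### B.1 Proof of Proposition 5.2

Let $\theta^t$ be the through flow on the corridor. Fix a stage and suppress its index. Let $f_j^t$ and $x_j^t$ be the local flow and the total flow on lane $j$. Then $f_j^t\le x_j^t\le f_j^t+\theta^t$.

Define
$$e_j^0=\frac1r\ln\frac{\hat x_j^0}{f_j^0},\qquad e_j^{t+1}=e_j^t+u(x_j^t)-u(\hat x_j^t).$$
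Substituting (6) into (1) gives, by induction,
$$f_j^t=h\,\frac{\hat x_j^t\exp(-re_j^t)}{\sum_m\hat x_m^t\exp(-re_m^t)}.\tag{B.1}$$
Write $\mu^t=\min_je_j^t$ and $\nu^t=\max_je_j^t$.

*Step 1: one-day estimates.* The right side of (B.1) increases in each $e_m^t$ with $m\ne j$. Its derivative in $e_j^t$ lies in $[-rh/4,0]$. It equals $\hat x_j^t$ when all coordinates of $e^t$ agree. Replacing the other coordinates by $\mu^t$, and then by $\nu^t$, shows that
$$\hat x_j^t-\frac{rh}4(e_j^t-\mu^t)\le f_j^t\le\hat x_j^t+\frac{rh}4(\nu^t-e_j^t).$$
Since $u$ is increasing and $rhL\le2$, we obtain
$$\mu^t+\tfrac12(e_j^t-\mu^t)\le e_j^{t+1}\le\nu^t+L\theta^t.\tag{B.2}$$
In particular, $\mu^t$ is non-decreasing, whatever the through traffic does.

*Step 2: through traffic leaves the corridor.* By Step 1, $e_j^t\ge\mu^0$. The accumulated time of lane $j$ therefore satisfies
$$\sum_{s<t}u(x_j^s)=e_j^t-e_j^0+\sum_{s<t}u(\hat x_j^s)\ge t\tau-O(1).$$
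This holds in both stages. Every corridor route has thus accumulated at least $t(\tau_1+\tau_2)-O(1)$, while the bypass has accumulated $tb$. By (1),
$$\theta^t=O\big(\exp(-rt(\tau_1+\tau_2-b))\big).$$
By (5), $\sum_t\theta^t<\infty$. Then (B.2) shows that $\nu^t$, and hence $\mu^t$, is bounded above.

*Step 3: local traffic approaches its targets.* Fix $\delta>0$, and define $\rho>1$ by
$$h/\rho^2=h-(1-\exp(-r\delta))\min_j\xi_j .$$
Consider a day on which $\nu^t-\mu^t\ge\delta$. On that day,
$$\sum_m\hat x_m^t\exp(-r(e_m^t-\mu^t))\le h/\rho^2 .$$
Each lane falls into one of two cases.

- If $e_j^t-\mu^t\le(\ln\rho)/r$, then (B.1) gives $f_j^t\ge\rho\hat x_j^t$. Hence $e_j^{t+1}\ge\mu^t+\min_m[u(\rho\xi_m)-u(\xi_m)]$.
- Otherwise, (B.2) gives $e_j^{t+1}\ge\mu^t+(\ln\rho)/(2r)$.

Because $u$ is strictly increasing, $\mu^t$ rises by at least a fixed positive amount on each such day. Since $\mu^t$ is non-decreasing and bounded, there are only finitely many such days.

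As $\delta$ was arbitrary, $\nu^t-\mu^t\to0$. By (B.1) and Step 2, $x_j^t-\hat x_j^t\to0$, and the bypass flow tends to one. Each day's targets are a permutation of the numbers $\xi_j$, so the stated limit follows. ∎

### B.2 Proof of Theorem 5.3

*Step 1: a cell with $C<0$ exists.* Let $u\in\mathcal U$ be non-affine. By continuity and convexity, there are $\xi',\xi''>0$ with
$$u\big(\tfrac12(\xi'+\xi'')\big)<\tfrac12\big(u(\xi')+u(\xi'')\big).$$
Take $\xi$ uniform on these two values, and $y$ slightly larger than $\mathbb E\xi$. Then $C<0$.

*Step 2: two cells suffice.* Write $G=A-\gamma B$. We claim that there are two cells and a weight $\lambda>0$ such that
$$G_1+\lambda G_2>0,\qquad C_1+\lambda C_2<0.\tag{B.3}$$
Let $\beta_0$ be the infimum of $G/C$ over the cells with $C<0$. By Step 1, $\beta_0<\infty$. If $\beta_0<0$, some cell has $G>0>C$, and two copies of it satisfy (B.3).

Suppose that $\beta_0\ge0$. Every cell with $C<0$ satisfies $G\le\beta_0C$. Since $\gamma<\Gamma(\mathcal U)$, some cell has $G_1>\beta_0C_1$, and this cell must have $C_1\ge0$. Choose a second cell with $C_2<0$ whose ratio $\beta_2=G_2/C_2$ is so close to $\beta_0$ that $G_1>\beta_2C_1$. At $\lambda=C_1/|C_2|$, the two expressions in (B.3) equal $G_1-\beta_2C_1>0$ and $0$. A slightly larger $\lambda$ proves the claim.

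A cell with a constant function has $C=0$ and $G\le0$. Both selected cells therefore have strictly increasing functions.

*Step 3: from cells to stages.* The quantities $A,B,C$ are continuous under weak convergence of uniformly bounded laws of $\xi$. Since (B.3) is strict, we may assume that the random variable of cell $i$ is uniform on a list $\xi_{i1},\ldots,\xi_{iN_i}$ of positive numbers, with repetitions allowed.

Replacing a cell $(u,\xi,y)$ by $(c\,u(\cdot/s),s\xi,sy)$ multiplies $A$, $B$, and $C$ by $cs$. For each cell, choose $s$ so that $y_i-\mathbb E\xi_i=1/N_i$ after rescaling. Then choose the two factors $c$ so that (B.3) becomes
$$\sum_iN_i(A_i-\gamma B_i)>0,\qquad\sum_iN_iC_i<0.\tag{B.4}$$

Build the corridor network with $h_i=\sum_j\xi_{ij}$. Then $y_i=(h_i+1)/N_i$, and
$$N_iC_i=u_i(y_i)-\tau_i,\qquad N_iB_i=u_i(y_i)+\sum_j\xi_{ij}u_i(\xi_{ij}).$$
By (B.4), condition (5) holds for $b=u_1(y_1)+u_2(y_2)+\epsilon$ when $\epsilon>0$ is small. The value in Proposition 5.1 is $\sum_iN_iA_i$, and the value in Proposition 5.2 is $\sum_iN_iB_i+\epsilon$. For small $\epsilon$, their ratio exceeds $\gamma$.

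Finally, multiply all link times by a common positive factor so that $rh_iL_i\le2$. This preserves (5) and the ratio, and makes Proposition 5.2 applicable. ∎

## Appendix C Proofs in Section 6

### C.1 Proof of Proposition 6.1

Let $K=514$, and let $h$ be large. With $j\in\{1,2\}$, the network has the following links.

| Links | Travel time |
|---|---|
| $(v_0,v_1)$ and the two lanes $(g_j,g_j')$ | $x$ |
| The bypass $(v_0,v_2)$ | $h+3$ |
| $(o_1,s_1)$ | $2K$ |
| $(o_2,g_2)$ | $3K$ |
| $(v_1,g_j)$, $(g_j',v_2)$, $(g_j',s_j)$, $(o_j,m)$, $(m,m')$, $(m',g_1)$, $(m',s_2)$ | $0$ |

Only $(m,m')$ is tollable. The demands are $h$ from $v_0$ to $v_1$, one unit from $v_0$ to $v_2$, and $512$ from each $o_j$ to $s_j$.

Let $x_1,x_2$ be the lane flows and $z$ the toll. Pair $(o_1,s_1)$ chooses between lane 1, at cost $z+x_1$, and a route of cost $2K$. Pair $(o_2,s_2)$ chooses between lane 2, at cost $3K+x_2$, and a route of cost $z$.

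*Static tolls.* At a WE, the first pair uses its lane only if $z\le2K$, and the second only if $z\ge3K$. One lane therefore has flow at most one. The through route using that lane costs at most $h+2$, so the bypass is unused. Hence $l^*\ge(h+1)^2$.

*The schedule.* Set $z^t=16K$ if $64^i\le t<2\cdot64^i$ for some integer $i\ge0$, and $z^t=0$ otherwise. Then
$$\bar z^t\le K\quad\text{for }32\cdot64^i\le t<64^{i+1},$$
$$\bar z^t\ge4K\quad\text{for }2\cdot64^i\le t<4\cdot64^i .$$
Each of these two sets of days has lower density at least $1/128$.

Lane times never exceed $513=K-1$. On the first set of days, the lane route of the first pair thus has an average cost at least one below that of its alternative. On the second set, the same is true for the second pair. By (1), the pair concerned places all but $O(\exp(-rt))$ of its demand on its lane.

The average time of each lane consequently has lower limit at least $512/128=4$. Each corridor route has average cost at least $h+4-o(1)$, so the through flow on the corridor tends to zero. Therefore
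$$\bar l\le h^2+(h+3)+2\cdot513^2+512\cdot5K .$$
This is less than $(h+1)^2$ for large $h$. ∎

### C.2 Proof of Theorem 6.2

Fix $\alpha\in(0,1)$. Write $\eta=\eta_n(\alpha)$ and $\theta_k=\alpha k/(k+1)$.

**Lemma C.1.** For all integers $0\le k\le n$ and all $x,y,\omega\ge0$, with the convention $0^0=1$,
$$\eta\,y^{k+1}\le(1-\theta_k)x^{k+1}+\theta_k\,\omega^{k+1}+\big((1+\alpha)y^k-\alpha\omega^k\big)(y-x).$$

*Proof.* For $k=0$, the right side equals $y$. For $k\ge1$, Young's inequality gives
$$\alpha\omega^k(y-x)\le\theta_k\,\omega^{k+1}+\frac{\alpha}{k+1}(y-x)_+^{k+1}.$$
The case $y=0$ is immediate. By homogeneity we may take $y=1$, and it suffices to prove that
$$R(x):=(1-\alpha)x^{k+1}+(1+\alpha)(1-x)+\frac{\alpha}{k+1}\big[x^{k+1}-(1-x)_+^{k+1}\big]\ge\eta .$$

If $x\le1/2$, then $R(x)\ge(1+\alpha)(1-x)-\alpha(1-x)\ge1/2$.

If $1/2\le x\le1$, the bracket is non-negative and $x^{k+1}\ge x^{n+1}$. So $R(x)\ge\eta$ by the definition of $\eta$.

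If $x=1+\delta$ with $\delta\ge0$, then
$$R(x)=(1-\alpha)\big[x^{k+1}-\delta\big]+\alpha\Big[\frac{x^{k+1}}{k+1}-2\delta\Big].$$
The first bracket is at least one. The second is at least $\frac1{k+1}-\delta+\frac k2\delta^2$, which is non-negative because $2k/(k+1)\ge1$. Thus $R(x)\ge1-\alpha\ge\eta$. ∎

We now prove the theorem. Split each link into a series of links with monomial times $c_ax^{k_a}$, keeping any toll on one of them. This changes neither the dynamics nor $l^*$. A zero-time link is given degree zero, so $c_a>0$ whenever $k_a\ge1$. Put $\omega_a^t=(\bar u_a^t/c_a)^{1/k_a}$ if $k_a\ge1$, and $\omega_a^t=0$ otherwise.

On each day $t\ge1$, apply Lemma 4.3 to $x^t$ to obtain $y^t$. Since $\langle\bar z^t,x^t-y^t\rangle\ge0$, Lemma 4.2 gives $\langle\bar u^t,x^t-y^t\rangle\le\kappa/t$. We also have $\langle u(y^t),y^t-x^t\rangle\le0$.

Apply Lemma C.1 to $(x_a^t,y_a^t,\omega_a^t)$, multiply by $c_a$, and sum over the links. This gives
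$$\eta\,l^*\le\eta\,l(y^t)\le\sum_ac_a\Big[(1-\theta_{k_a})(x_a^t)^{k_a+1}+\theta_{k_a}(\omega_a^t)^{k_a+1}\Big]+\frac{\alpha\kappa}t .$$
Average this inequality as in (3). For $k_a\ge1$, Lemma 4.4 gives $V_a/c_a=\mathbb E[X_a^{k_a}\mid V_a]$. By the conditional Jensen inequality,
$$\mathbb E\big[(V_a/c_a)^{(k_a+1)/k_a}\big]\le\mathbb E\big[X_a^{k_a+1}\big].$$
Since also $\theta_0=0$, we conclude that $\eta\,l^*\le\mathbb E\,l(X)\le\bar l$.

For the asymptotic claim, let $n$ be large and take $\alpha=1-1/\ln n$. Define $s_0\in(0,1)$ by $s_0^{n+1}=2(\ln n)^2/n$, so that $1-s_0=(1+o(1))\ln n/n$. For $s\ge s_0$, we have $(1-\alpha)s^{n+1}\ge2\ln n/n$. For $s\le s_0$, we have $(1+\alpha)(1-s)\ge(2-o(1))\ln n/n$. Both terms are non-negative on $[0,1]$, so the bound on $\eta_n$ follows. ∎

## Appendix D Proofs in Section 7

### D.1 Proof of Theorem 7.1

(i) Let $u(x)=c_0+c_1x$ and $m=\mathbb E\xi$. Then $C=c_1(y-m)^2$ and $B\ge c_1m^2$. For every $\beta>0$,
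$$A-B\le c_1m(y-m)\le\beta c_1(y-m)^2+\frac{c_1m^2}{4\beta}\le\beta C+\frac B{4\beta}.$$
Thus (2) holds with $\gamma=1+1/(4\beta)$. Letting $\beta\to\infty$ gives $\Gamma(\mathcal U)=1$.

(ii) Rescale the two-point cell from Step 1 of Appendix B.2 so that $y-\mathbb E\xi=1/2$. Use it as stage 2, with $N_2=2$. Then $\delta:=\tau_2-u_2(y_2)>0$.

Let stage 1 have one lane and local demand $h$. Its time function $u_1$ is the multiple of $u_2$ for which $u_1(h+1)-u_1(h)=\delta/2$. Set
$$b=u_1(h+1)+u_2(y_2)+\delta/4 .$$
Since $\tau_1+\tau_2=b+\delta/4$, condition (5) holds. The network has two tollable links, and schedule (6) has period two.

Put $R=(h+1)u_1(h)$. Proposition 5.1 gives
$$l_{\rm we}=l^*\ge R+(h+1)\delta/2 .$$
The value in Proposition 5.2 is $R+K_0$, where
$$K_0=3\delta/4+u_2(y_2)+\sum_j\xi_{2j}u_2(\xi_{2j})$$
does not depend on $h$.

At any feasible flow, every through traveler and every local traveler of stage 1 spends at least $u_1(h)$. Also, $R+K_0$ is the cost of a feasible flow. Hence $R\le l_{\rm so}\le R+K_0$. For large $h$, it follows that
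$$\frac{R+K_0-l_{\rm so}}{l_{\rm we}-l_{\rm so}}\le\frac{K_0}{(h+1)\delta/2-K_0},$$
which tends to zero. Fix $h$ so that this is below $\min\{\varepsilon,1\}$. Then rescale all link times to meet the step size condition of Proposition 5.2, which leaves relative excessive delays unchanged.

Every static toll has relative excessive delay at least one, because $l^*=l_{\rm we}$. The schedule has $\bar l<l^*$, so Theorem 4.5 implies $\Gamma(\mathcal U)>1$. ∎

### D.2 Proof of Theorem 7.2

**Reduction to (7).** Inequality (7) is (2) for $u(x)=x^n$ and a Bernoulli variable $\xi$ with mean $q$. Hence $\gamma_n\le\Gamma(\mathcal B_n)\le\Gamma(\mathcal P_n)$.

Conversely, let $(\gamma,\beta)$ satisfy (7). Inequality (2) is linear in $u$ and holds for constants. It is therefore enough to check $u(x)=x^k$ for $1\le k\le n$.

First suppose that $\xi$ is Bernoulli with mean $q>0$. Then $\gamma B+\beta C-A$ is the value at $v=y^k$ of the affine function
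$$v\mapsto\gamma[q+(y-q)v]+\beta(y-q)(v-q)-yv .$$
This function is non-negative at $v=y^n$ by (7). At $v=1$ it equals $(\gamma-1)y+\beta(y-q)(1-q)\ge0$. Since $y^k$ lies between $1$ and $y^n$, inequality (2) holds. By homogeneity, it also holds for positive multiples of Bernoulli variables.

For general $\xi$, put $m=\mathbb E\xi$ and $M=\mathbb E\xi^{k+1}$. If $m=0$, then $A=B$ and $C\ge0$. Otherwise let $s=(M/m)^{1/k}\ge m$. Let $\xi'$ equal $s$ with probability $m/s$, and zero otherwise. Then $\mathbb E\xi'=m$ and $\mathbb E(\xi')^{k+1}=M$. Hölder's inequality gives
$$\mathbb E\xi^k\le m^{1/k}M^{(k-1)/k}=\mathbb E(\xi')^k .$$
Passing from $\xi$ to $\xi'$ thus preserves $A$ and $B$, and does not increase $C$. So (2) for $\xi'$ implies (2) for $\xi$. This proves $\Gamma(\mathcal P_n)\le\gamma_n$.

**The bound $\gamma_4\le1.2$.** Take $(\gamma,\beta)=(1.2,\,5.3)$. Inequality (7) becomes
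$$F(y,q):=5.3q^2-(6.5y^4+5.3y-1.2)\,q+5.5y^5\ge0 .$$

Suppose first that $y=1+\delta$ with $\delta\ge0$. Then $F$ is non-increasing in $q$ on $[0,1]$, and
$$F(y,1)=0.2-3.8\delta+16\delta^2+29\delta^3+21\delta^4+5.5\delta^5 .$$
Since $\delta(\delta-0.1)^2\ge0$, we have $\delta^3\ge0.2\delta^2-0.01\delta$. Hence $F(y,1)\ge0.2-4.09\delta+21.8\delta^2$. This quadratic is positive, because $4.09^2=16.7281<17.44=4\cdot0.2\cdot21.8$.

Suppose next that $y=s^2$ with $0<s\le1$. The arithmetic-geometric mean inequality and $2\sqrt{5.3\cdot5.5}>10.79$ give
$$F(y,q)/q\ge g(s):=1.2-5.3s^2+10.79s^5-6.5s^8 .$$
With $v=s^3$, we have $g'(s)=-s\,(52v^2-53.95v+10.6)$. The quadratic factor is positive at $v=0.263$ and negative at $v=0.264$, so its smaller root lies between these values. The minimum of $g$ on $[0,1]$ occurs at that root or at $s=1$.

At $s=1$, we have $g=0.19$. At the root, $s^2<0.412$ and $5.3-10.79v+6.5v^2<2.912$. There,
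$$g=1.2-s^2\,(5.3-10.79v+6.5v^2)>1.2-0.412\cdot2.912>0 .$$

**Asymptotics.** For large $n$, consider the two Bernoulli cells
$$(q_1,y_1)=(1,\,n^{1/n}),\qquad(q_2,y_2)=(1/n,\,n^{-2/n}).$$
They satisfy
$$A_1\ge n,\qquad B_1\sim\ln n,\qquad C_1\sim\ln n,\qquad B_2\sim1/n,\qquad C_2\sim-1/n .$$
Add their inequalities (7) with weights $1$ and $\lambda=C_1/|C_2|$. The terms containing $\beta$ cancel, so every feasible $\gamma$ satisfies
$$\gamma\ge\frac{A_1}{B_1+\lambda B_2}\ge(1-o(1))\,\frac n{2\ln n}.$$
In the other direction, Theorems 5.3 and 6.2 give $\gamma_n\le1/\eta_n\le(1+o(1))\,n/(2\ln n)$. ∎
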